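\documentclass[11pt,leqno]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\m}[1]{\mathbf{#1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\tr}{tr}

\title{Arbitrary harmonic Ritz values and residual norms in $k$ GMRES steps for many right-hand sides require a matrix of order $(k+1)(k+2)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the least order of a nonsingular complex matrix for which any admissible harmonic Ritz values and nonzero residual norms in $k$ GMRES steps can be prescribed independently for $s$ right-hand sides. For $s=1$ this order is $k+1$ [Du, arXiv:1604.06923; Du, Duintjer Tebbens, and Meurant, {\it Electron. Trans. Numer. Anal.}, 47 (2017), pp.~37--56]. We show that it is exactly $s(k+2-s)$ when $s(s-1)\le k+1$, and exactly $(k+1)(k+2)/2$ for all sufficiently large $s$. The last order is attained by bidiagonal matrices with any nonzero eigenvalues, and for $k\ge2$ it exceeds the bound given by counting parameters. If only stagnation-free harmonic Ritz value sets are prescribed, the least order for large $s$ is $k(k+1)/2+1$.
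\end{abstract}

\section{Introduction}
The GMRES method \cite{saad} solves a nonsingular linear system by minimizing the residual norm over Krylov subspaces. Greenbaum and Strako\v{s} \cite{gs} and Greenbaum, Pt\'ak, and Strako\v{s} \cite{gps} showed that the eigenvalues of the matrix put no restriction on the convergence curve. Arioli, Pt\'ak, and Strako\v{s} \cite{aps} described all systems with a given curve and spectrum, and Duintjer Tebbens and Meurant \cite{dtm} added the Ritz values to the data that can be prescribed. Du \cite{du} and Du, Duintjer Tebbens, and Meurant \cite{ddm} did the same for the harmonic Ritz values, which are the zeros of the residual polynomials. By their result, any admissible harmonic Ritz values and nonzero residual norms in steps $1,\ldots,k$ occur for some matrix of order $k+1$ and some right-hand side.

In these constructions the matrix serves a single right-hand side. Harmonic Ritz values computed in one run are often reused for other right-hand sides, so it is natural to ask how unrelated several runs with the same matrix can be. Kub\'{\i}nov\'a and Soodhalter \cite{ks} prescribed the behavior of block GMRES, in which the right-hand sides share one search space. Carden and Embree \cite{ce} and Meurant \cite{meurant} studied where the Ritz values of a given matrix can lie at one step. Recently, Chen and Soodhalter \cite{cs} found restrictions on GMRES for tridiagonal Toeplitz matrices. These works do not determine how far the result of \cite{du,ddm} extends to separate runs with one matrix.

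In this note we give sharp limits for such an extension. We call the harmonic Ritz values and the nonzero residual norms of the first $k$ steps a \emph{history} (see \S2). Let $\nu_k(s)$ be the least $n$ such that any $s$ admissible histories are generated by one nonsingular complex matrix of order $n$, with suitable right-hand sides. Then $\nu_k(1)=k+1$ by \cite{du,ddm}, and direct sums give $\nu_k(s)\le s(k+1)$. We prove that
\begin{equation}\label{main}
\nu_k(s)=\begin{cases}
s(k+2-s), & s(s-1)\le k+1,\\[2pt]
(k+1)(k+2)/2, & s\ge \big(k(k+1)(k+2)/2\big)^2,
\end{cases}
\end{equation}
and we determine $\nu_k(s)$ within a factor of two for all $k$ and $s$. Thus the number of steps that can be freely prescribed in order $n$ is $n-1$ for one right-hand side, $\lfloor n/2\rfloor$ for two, and $\lfloor(\sqrt{8n+1}-3)/2\rfloor$ for an arbitrary finite number.

The lower bound in the second case of (\ref{main}) is our main result. A count of parameters gives only $k(k+1)/2+1+\lceil k/2\rceil$, and we show that this smaller order is the right one when the convergence curves lie in a certain neighborhood of a strictly decreasing curve. The full order is forced by shifted and scaled copies of a single problem. If the residual norms are left free and there is no stagnation, the exact order for large $s$ drops to $k(k+1)/2+1$.

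Section 2 expresses histories through Gram matrices. Sections 3 and 4 prove the two cases of (\ref{main}), and section 5 treats residual norms near a given curve.

We use the following notation. The number of steps $k\ge1$ is fixed, and
$$d=k+1,\qquad N=k(k+1)/2 .$$
We write $\m A^*$ for the conjugate transpose, $\m e_j$ for the $j$th coordinate vector, $\|\cdot\|$ for the Euclidean norm, and $\m\Delta(\rho)=\diag(1,\rho,\rho^2,\ldots)$, with sizes given by the context. Inequalities between Hermitian matrices refer to the positive semidefinite order.

\section{Preliminaries}
For $\m A\in\C^{n\times n}$ and $\m b\in\C^n$, put
$$\m K(\m A,\m b)=[\m b,\m A\m b,\ldots,\m A^k\m b]\in\C^{n\times d},\qquad \m G(\m A,\m b)=\m K(\m A,\m b)^*\m K(\m A,\m b).$$
If a polynomial $p$ of degree at most $k$ has coefficient vector $\m c\in\C^d$, then
\begin{equation}\label{norm}
\|p(\m A)\m b\|^2=\m c^*\m G(\m A,\m b)\m c .
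\end{equation}
Let $\m A$ be nonsingular. GMRES applied to the pair $\{\m A,\m b\}$ with zero initial guess has residuals $\m r_j=p_j(\m A)\m b$, where $p_j$ minimizes (\ref{norm}) subject to $\deg p\le j$ and $p(0)=1$. We always assume $\m r_k\ne\m 0$, which is equivalent to $\m G(\m A,\m b)>0$. The harmonic Ritz values at step $j$ form the unordered tuple $\Theta^{(j)}=(\theta^{(j)}_1,\ldots,\theta^{(j)}_j)$ given by
\begin{equation}\label{poly}
p_j(z)=\prod_{i=1}^j\big(1-z/\theta_i^{(j)}\big),\qquad z/\infty:=0;
\end{equation}
see \cite{freund,du,ddm}.

A \emph{history} is a pair $(f,\Theta)$ consisting of a curve $f_0\ge f_1\ge\cdots\ge f_k>0$ and a set $\Theta=\{\Theta^{(1)},\ldots,\Theta^{(k)}\}$. As in \cite{du,ddm}, it is \emph{admissible} if the entries of $\Theta^{(j)}$ are finite and nonzero when $f_j<f_{j-1}$, and $\Theta^{(j)}$ is $\Theta^{(j-1)}$ with $\infty$ appended when $f_j=f_{j-1}$. Here $\Theta^{(0)}$ is empty. An admissible history, or its set $\Theta$, is \emph{stagnation-free} if $\infty$ does not occur. A nonsingular matrix $\m A$ \emph{generates} $(f,\Theta)$ if, for some $\m b$, GMRES applied to $\{\m A,\m b\}$ has residual norms $f_j$ and harmonic Ritz value set $\Theta$. In that case $\diag(\m A,\m I)$ generates it too.

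We shall use the following coordinates for histories. Define $\m g\in\mathbb R^d$ by
$$g_j=(f_{j-1}^2-f_j^2)^{1/2},\quad j=1:k,\qquad g_d=f_k .$$
Let $\m C\in\C^{k\times k}$ be the upper triangular matrix whose $j$th column $\m c_j$ holds the coefficients of $z,\ldots,z^k$ in $p_{j-1}-p_j$, where $p_0=1$ and $p_j$ is given by (\ref{poly}). Then $\m g$ determines $f$, and $\m C$ determines $\Theta$. Admissibility means that $c_{jj}\ne0$ if $g_j>0$, and $\m c_j=\m 0$ if $g_j=0$. So the stagnation-free histories form the open subset of $\mathbb R^d\times\C^N$ on which $\m g$ is positive and $\m C$ is nonsingular. Compactness of a family of such histories, or of their sets $\Theta$, refers to these coordinates.

Every positive definite $\m G\in\C^{d\times d}$ defines a history through the minimization of $\m c^*\m G\m c$. By the normal equations, its coordinates depend continuously on $\m G$, and smoothly where there is no stagnation. The next two propositions restate the parametrizations of \cite{aps,du,ddm} in terms of $\m G$. We include their short proofs. For $\m u\in\C^d$ with $u_d\neq0$ and a nonsingular upper triangular $\m R\in\C^{k\times k}$, let
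$$\m T(\m u,\m R)=\left[\ \m u\ \ \begin{matrix}\m R\\ \m 0\end{matrix}\ \right]\in\C^{d\times d}.$$

\begin{proposition}\label{coordinates}
If $\m G=\m T(\m u,\m R)^*\m T(\m u,\m R)$, then the history of $\m G$ has the coordinates
$$g_j=|u_j|,\quad j=1:d,\qquad \m C=\m R^{-1}\diag(u_1,\ldots,u_k).$$
\end{proposition}

\begin{proof}
At step $j$ we minimize $\|\m T(\m u,\m R)\m c\|$. Since $\m R$ is triangular, the coefficients of $z,\ldots,z^k$ in $p_j$ form the vector $-\m R^{-1}(u_1,\ldots,u_j,0,\ldots,0)^T$, and $f_j^2=\sum_{i>j}|u_i|^2$. Now subtract consecutive steps.
\end{proof}

\begin{proposition}\label{gram}
Every admissible history is the history of some positive definite $\m G$. For a stagnation-free history, $\m G$ is unique and depends continuously on $(\m g,\m C)$.
\end{proposition}

\begin{proof}
For existence take $\m u=\m g$, and let the $j$th column of $\m R^{-1}$ be $\m c_j/g_j$ if $g_j>0$ and $\m e_j$ otherwise. Conversely, a Cholesky factorization with the first index moved to the end writes any positive definite $\m G$ as $\m T(\m u,\m R)^*\m T(\m u,\m R)$. Scaling the rows of $\m T$ by unimodular numbers makes $\m u$ nonnegative. Without stagnation, Proposition \ref{coordinates} then forces $\m u=\m g$ and $\m R=\diag(g_1,\ldots,g_k)\m C^{-1}$.
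\end{proof}

\section{Harmonic Ritz values for a few right-hand sides}
Our first lower bound uses one convergence curve and one harmonic Ritz value set at $s$ different scales. We write $\rho\Theta$ for $\Theta$ with all entries multiplied by $\rho$.

\begin{theorem}\label{fewlower}
Let $1\le s\le k+1$. Let $(f,\Theta)$ be a stagnation-free history whose Gram matrix $\m G$ has spectral condition number $\kappa$, and let $\rho>s^2\kappa$. Any matrix that generates the histories $(f,\rho^l\Theta)$, $l=1:s$, has order at least $s(k+2-s)$.
\end{theorem}

\begin{proof}
Let $\m A$ generate these histories with right-hand sides $\m b_l$. By the uniqueness in Proposition \ref{gram},
$$\m G(\m A,\m b_l)=\m\Delta(\rho^l)\,\m G\,\m\Delta(\rho^l).$$
We show that the vectors $\m A^j\m b_l$, for $j=0:k+1-s$ and $l=1:s$, are linearly independent. Otherwise there are polynomials $q_l$ of degree at most $k+1-s$, not all zero, with $\sum_l q_l(\m A)\m b_l=\m 0$. Hence
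\begin{equation}\label{relations}
\sum_{l=1}^s\m A^iq_l(\m A)\m b_l=\m 0,\qquad i=0:s-1 .
\end{equation}
Let $a_l$ be the norm of the coefficient vector of $q_l(\rho^lz)$. Since $z^iq_l(z)$ has degree at most $k$, (\ref{norm}) gives
\begin{equation}\label{sizes}
\lambda_{\min}(\m G)^{1/2}\rho^{li}a_l\le\|\m A^iq_l(\m A)\m b_l\|\le\lambda_{\max}(\m G)^{1/2}\rho^{li}a_l .
\end{equation}
Put $\gamma=s\kappa^{1/2}$ and
$$I_i=\{\,l:\ \gamma\rho^{li}a_l\ge\max_{h}\rho^{hi}a_h\,\}\subseteq\{1,\ldots,s\}.$$
Each $I_i$ has at least two elements. Indeed, if it contained only the maximizing index, then by (\ref{sizes}) the corresponding term of (\ref{relations}) would be larger in norm than the sum of the others.

If $h\in I_i$ and $l\in I_{i+1}$, then $a_l>0$ and
$$\gamma^2\rho^{l(i+1)}a_l\ge\gamma\rho^{h(i+1)}a_h\ge\rho^{h}\rho^{li}a_l .$$
So $\rho^{h-l}\le\gamma^2<\rho$, that is, $h\le l$. Therefore $\max I_i\le\min I_{i+1}<\max I_{i+1}$. Since $\max I_0\ge2$, we get $\max I_{s-1}\ge s+1$, a contradiction.
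\end{proof}

For the upper bound we use the block Hankel construction of partial realization theory; see \cite{tether}. That construction needs generic data. The freedom in factoring a Gram matrix allows us to reach generic data in every case.

\begin{theorem}\label{fewupper}
If $m$ is an integer with $1\le m\le k$ and $d(d-m)\le sm$, then $\nu_k(s)\le sm$.
\end{theorem}

\begin{proof}
Put $n=sm$. By Proposition \ref{gram}, it suffices to realize given positive definite matrices $\m G_1,\ldots,\m G_s$ as $\m G(\m A,\m b_l)$ with one nonsingular $\m A$ of order $n$.

Split $\m I=[\m E_0,\ldots,\m E_{m-1}]$ into $n\times s$ blocks. For $\m Z\in\C^{d\times n}$ and $\m D\in\C^{n\times s}$, define the block companion matrix $\m F=[\m E_1,\ldots,\m E_{m-1},\m D]$ and the polynomial map
$$\mu(\m Z,\m D)=(\m M_0,\ldots,\m M_k),\qquad \m M_j=\m Z\m F^j\m E_0\in\C^{d\times s}.$$
A sequence $(\m M_j)$ equals $\mu(\m Z,\m D)$ if and only if
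\begin{equation}\label{hankel}
\m Z=[\m M_0,\ldots,\m M_{m-1}],\qquad
\mathcal H\m D=\begin{bmatrix}\m M_m\\ \vdots\\ \m M_k\end{bmatrix},
\end{equation}
where $\mathcal H=[\m M_{i+j}]$, $i=0:k-m$, $j=0:m-1$. Indeed, both statements are equivalent to $\m Z\m F^i=[\m M_i,\ldots,\m M_{i+m-1}]$ for $i=0:k-m+1$.

The matrix $\mathcal H$ has full row rank for at least one sequence. To see this, put $q=d-m$, and let the $(r,l)$ entry of $\m M_t$ be $1$ if $(l-1)m+t=rq-1$ and $0$ otherwise. Then row $r$ of block row $i$ has a $1$ in column $l$ of block column $j$ exactly when $(l-1)m+j=rq-1-i$. As $dq\le sm$, the rows of $\mathcal H$ are distinct coordinate vectors. This sequence lies in the range of $\mu$ by (\ref{hankel}).

Let $\mathcal O$ be the set of $(\m Z,\m D)$ for which $\m F$ is nonsingular and $\mathcal H$ has full row rank. It is the intersection of two nonempty Zariski open sets, so it is nonempty. At a point of $\mathcal O$, the equations (\ref{hankel}) give a smooth local right inverse of $\mu$ through that point. Thus $\mu$ has surjective derivative on $\mathcal O$, and $\mu(\mathcal O)$ is open. By Chevalley's theorem \cite[Chap.~AG]{borel}, the polynomial image $\mu(\mathcal O)$ is constructible. Having nonempty interior, it contains the complement of the zero set of some nonzero polynomial.

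Identify a sequence $(\m M_j)$ with the $s$ square matrices $\m Y_l=[\m M_0\m e_l,\ldots,\m M_k\m e_l]$. A nonzero polynomial in the entries of $s$ complex matrices cannot vanish on all $s$-tuples of unitary matrices. Hence there are unitary $\m U_l$ such that the sequence given by $\m Y_l=\m U_l\m G_l^{1/2}$ is the image of a point $(\m Z,\m D)\in\mathcal O$. Since $\m Y_l=\m Z\m K(\m F,\m e_l)$, this point solves
\begin{equation}\label{ift}
\m K(\m F,\m e_l)^*(\m Z^*\m Z+\delta\m I)\m K(\m F,\m e_l)=\m G_l,\qquad l=1:s,
\end{equation}
for $\delta=0$. At a nonsingular $\m Y$, the derivative of $\m Y\mapsto\m Y^*\m Y$ maps onto the Hermitian matrices. So the derivative of the system (\ref{ift}) with respect to $(\m Z,\m D)$ is surjective at our point. By the implicit function theorem, (\ref{ift}) has a solution in $\mathcal O$ for small $\delta>0$. For this solution, take
$$\m X=(\m Z^*\m Z+\delta\m I)^{1/2},\qquad \m A=\m X\m F\m X^{-1},\qquad \m b_l=\m X\m e_l .$$
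Then $\m A$ is nonsingular and $\m G(\m A,\m b_l)=\m G_l$.
\end{proof}

\begin{corollary}
If $s(s-1)\le k+1$, then $\nu_k(s)=s(k+2-s)$. In particular, $\nu_k(2)=2k$.
\end{corollary}

\begin{proof}
The case $s=1$ is known. For $s\ge2$ we have $s\le k+1$, and Theorem \ref{fewlower} gives the lower bound. With $m=k+2-s$, the inequality in Theorem \ref{fewupper} reads $s(s-1)\le k+1$.
\end{proof}

\section{Harmonic Ritz values for many right-hand sides}
The best bound obtainable from Theorem \ref{fewlower} is about $k^2/4$. We now combine scalings with shifts and obtain the exact limit. The Krylov matrices of an $n\times n$ matrix form an $n$-dimensional linear space. We pass to a limit of such spaces that is invariant under scalings and shifts, an idea taken from Borel's fixed point theorem \cite{borel}.

\begin{theorem}\label{manylower}
Let $\m H$ be any square matrix and $\m v$ any vector such that $\m K(\m H,\m v)$ has rank $k+1$. Put $J=k(k+1)(k+2)/2$. For all sufficiently small $\varepsilon>0$, the $J^2$ pairs
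\begin{equation}\label{grid}
\{\beta\m I+\varepsilon^a\m H,\ \m v\},\qquad a=1:J,\quad \beta=1:J,
\end{equation}
have stagnation-free histories, and any matrix that generates all of these histories has order at least $(k+1)(k+2)/2$.
\end{theorem}

\begin{proof}
For small $\varepsilon$ the matrices in (\ref{grid}) are nonsingular, and the pairs have the same Krylov subspaces as $\{\m H,\m v\}$. GMRES stagnates at step $j$ exactly when the compression of the matrix to the $j$th Krylov subspace is singular \cite{brown}. Here the compressions tend to $\beta\m I$ as $\varepsilon\to0$, which proves the first statement.

Suppose the second statement fails. Then, along a sequence $\varepsilon\to0$, the histories are generated by matrices $\m A_\varepsilon$ of order $n=d(d+1)/2-1$. Note that $nk<J$. We pass to subsequences without changing the notation. By Proposition \ref{gram}, for each $a$ and $\beta$ there is a vector $\m b$ with
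$$\|p(\m A_\varepsilon)\m b\|=\|p(\beta\m I+\varepsilon^a\m H)\m v\|\qquad\text{whenever }\deg p\le k .$$
After an affine change of the variable, this says that
\begin{equation}\label{same}
\m G\big(\varepsilon^{-a}(\m A_\varepsilon-\beta\m I),\m b\big)=\m G(\m H,\m v).
\end{equation}

(i) \emph{Spaces of Krylov matrices.} For $\m B\in\C^{n\times n}$, let
$$\mathcal L(\m B)=\{\m K(\m B,\m b):\m b\in\C^n\}\subset\C^{n\times d}.$$
Stacking columns identifies this $n$-dimensional space with the range of the $nd\times n$ matrix whose block rows are $\m I,\m B,\ldots,\m B^k$. Let $\pi(\m B)$ be the vector of all $n\times n$ minors of that matrix, that is, the Pl\"ucker vector of $\mathcal L(\m B)$. Recall that if scalar multiples of the Pl\"ucker vectors of a sequence of subspaces converge to a nonzero vector, then the subspaces converge to a subspace with that Pl\"ucker vector.

Give weight $j$ to the rows in the block $\m B^j$, and give each minor the sum of the weights of its rows. Write $\pi=\sum_{w=0}^{nk}\pi_w$, where $\pi_w$ keeps the minors of weight $w$ and replaces the others by zeros. Then
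\begin{equation}\label{weights}
\pi(\alpha\m B)=\sum_{w=0}^{nk}\alpha^w\pi_w(\m B).
\end{equation}

(ii) \emph{Choice of $a$ and $\beta$.} The function $z\mapsto\pi_w(\m A_\varepsilon-z\m I)$ is a vector polynomial of degree at most $nk$. Let $c_w(\varepsilon)$ be the norm of the array of its coefficients. We have $c_0(\varepsilon)=1$, and we may assume that the limits
$$\gamma_w=\lim_{\varepsilon\to0}\frac{\log\big(c_w(\varepsilon)/\max_h c_h(\varepsilon)\big)}{\log(1/\varepsilon)}\in[-\infty,0]$$
exist. The largest of them is $0$. The convex piecewise linear function $a\mapsto\max_w(\gamma_w+aw)$ has slopes in $\{0,\ldots,nk\}$, so it has at most $nk<J$ break points. Fix $a\in\{1,\ldots,J\}$ at which the maximum is attained by only one weight $w$, and put
$$\sigma_\varepsilon=\varepsilon^{aw}/c_w(\varepsilon),\qquad
\psi_\varepsilon(z)=\sigma_\varepsilon\,\pi\big(\varepsilon^{-a}(\m A_\varepsilon-z\m I)\big).$$
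By (\ref{weights}), the part of $\psi_\varepsilon$ of weight $h$ has coefficient norm $\varepsilon^{a(w-h)}c_h(\varepsilon)/c_w(\varepsilon)$. This equals $1$ for $h=w$ and tends to $0$ for $h\ne w$. We may therefore assume that $\psi_\varepsilon$ converges coefficientwise to a nonzero polynomial $\psi$, all of whose nonzero components have weight $w$. Since $\deg\psi\le nk<J$, we can fix $\beta\in\{1,\ldots,J\}$ with $\psi(\beta)\neq0$.

(iii) \emph{The limit space.} Let $\m B_\varepsilon=\varepsilon^{-a}(\m A_\varepsilon-\beta\m I)$. Then
\begin{align*}
\sigma_\varepsilon\pi(\m B_\varepsilon)&=\psi_\varepsilon(\beta)\to\psi(\beta),\\
\sigma_\varepsilon\pi(\m B_\varepsilon+\m I)&=\psi_\varepsilon(\beta-\varepsilon^a)\to\psi(\beta),\\
\sigma_\varepsilon\pi(2\m B_\varepsilon)&\to2^w\psi(\beta),
\end{align*}
where the last limit follows from the first and (\ref{weights}). Hence $\mathcal L(\m B_\varepsilon)$, $\mathcal L(\m B_\varepsilon+\m I)$, and $\mathcal L(2\m B_\varepsilon)$ converge to the same $n$-dimensional space $\mathcal L\subset\C^{n\times d}$. Let $\m P=\big[\binom ji\big]_{i,j=0}^k$ be the upper triangular Pascal matrix. Since
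$$\m K(2\m B,\m b)=\m K(\m B,\m b)\m\Delta(2),\qquad \m K(\m B+\m I,\m b)=\m K(\m B,\m b)\m P,$$
we obtain $\mathcal L\m\Delta(2)=\mathcal L=\mathcal L\m P$. By (\ref{same}), each $\mathcal L(\m B_\varepsilon)$ contains a matrix with Gram matrix $\m G(\m H,\m v)$. These matrices are bounded, so $\mathcal L$ contains a matrix $\m K$ with $\m K^*\m K=\m G(\m H,\m v)>0$.

(iv) \emph{Its dimension.} Number the columns from $0$ to $k$. The diagonal entries of $\m\Delta(2)$ are distinct, so the projection onto each column is a polynomial in the operator of right multiplication by $\m\Delta(2)$. Hence there are subspaces $\mathcal L_0,\ldots,\mathcal L_k$ of $\C^n$ with
$$\mathcal L=\{[\m x_0,\ldots,\m x_k]:\m x_j\in\mathcal L_j\}.$$
Take a matrix whose only nonzero column is $\m x\in\mathcal L_{j-1}$, in position $j-1$. Its product with $\m P$ lies in $\mathcal L$ and has $j\m x$ in position $j$. Thus $\mathcal L_0\subseteq\mathcal L_1\subseteq\cdots\subseteq\mathcal L_k$. So $\mathcal L_j$ contains columns $0,\ldots,j$ of $\m K$, which are linearly independent. It follows that
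$$n=\sum_{j=0}^k\dim\mathcal L_j\ge\sum_{j=0}^k(j+1)=\frac{d(d+1)}2,$$
contrary to the choice of $n$.
\end{proof}

Next we show that this order suffices for any number of right-hand sides, even with prescribed eigenvalues. The construction rests on the fact that orbits of a large multiple of a backward shift can imitate any finite sequence, as in the work of Rota \cite{rota} and Rolewicz \cite{rolewicz}. For $i=1:d$, let $\m B_i(t)$ be an $i\times i$ upper bidiagonal matrix with fixed nonzero diagonal entries and with all superdiagonal entries equal to $t$. The matrix
$$\m A(t)=\diag\big(\m B_1(t),\ldots,\m B_d(t)\big)$$
has order $(k+1)(k+2)/2$.

\begin{theorem}\label{manyupper}
Let the diagonal entries of $\m A(t)$ be any nonzero complex numbers, and let $\mathcal G$ be a compact set of positive definite $d\times d$ matrices. For all sufficiently large $t>0$, every $\m G\in\mathcal G$ equals $\m G(\m A(t),\m b)$ for some $\m b$. Consequently, any finite family of admissible histories, and any compact family of stagnation-free histories, is generated by $\m A(t)$ for all sufficiently large $t$.
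\end{theorem}

\begin{proof}
The second statement follows from the first and Proposition \ref{gram}. Put $\tau=1/t$ and $\m B_i=\m B_i(1)$, so that $\m B_i(t)\m\Delta(\tau)=\m\Delta(\tau)\m B_i$. Given $\m x=(\m x_1,\ldots,\m x_d)$ with $\m x_i\in\C^i$, let $\m b$ have the blocks $\m\Delta(\tau)\m x_i$. Then $\m G(\m A(t),\m b)$ equals
$$\Gamma_\tau(\m x):=\sum_{i=1}^d\m K(\m B_i,\m x_i)^*\m\Delta(\tau)^2\m K(\m B_i,\m x_i).$$
This formula also makes sense for $\tau=0$. We have $\Gamma_0(\m x)=\m Y^*\m Y$, where $\m Y\in\C^{d\times d}$ has the rows $\m y_i=\m e_1^*\m K(\m B_i,\m x_i)$. The first $i$ entries of $\m y_i$ are obtained from $\m x_i$ by a unit triangular transformation. So $\m x_i\mapsto\m y_i$ is an isomorphism onto an $i$-dimensional space $\mathcal S_i$ of row vectors.

Multiplying each $\m x_i$ by a unimodular number does not change $\Gamma_\tau(\m x)$. We therefore regard $\Gamma_\tau$ as a smooth map on the orientable manifold
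$$\mathcal M=\prod_{i=1}^d(\C^i\setminus\{\m 0\})/S^1\cong\prod_{i=1}^d\big((0,\infty)\times\C\mathrm P^{i-1}\big).$$
Its real dimension is $\sum_i(2i-1)=d^2$, which is also the dimension of the space of Hermitian $d\times d$ matrices. We compute the degree of $\Gamma_\tau$.

(i) \emph{There is a nonempty open set of positive definite matrices with exactly one preimage in $\mathcal M$ under $\Gamma_0$.} The equation $\m Y^*\m Y=\m G$ is equivalent to $\m Y\m G^{-1}\m Y^*=\m I$. It says that the rows $\m y_i\in\mathcal S_i$ are orthonormal in the inner product defined by $\m G^{-1}$. Once $\m y_1,\ldots,\m y_{i-1}$ are known, $\m y_i$ is a unit vector in $\mathcal S_i$ that satisfies $i-1$ homogeneous linear equations. If these equations have rank $i-1$ on $\mathcal S_i$ for every $i$, there is exactly one preimage. This rank condition persists under small changes of $\m G$, because the successive solution lines then vary continuously. It remains to find one $\m G$ that satisfies it.

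We choose $\m y_d,\ldots,\m y_1$, in this order, so that $\mathcal Z_i=\spa\{\m y_{i+1},\ldots,\m y_d\}$ has dimension $d-i$ and meets each of $\mathcal S_1,\ldots,\mathcal S_i$ only in $\m 0$. This holds for $\mathcal Z_d=\{\m 0\}$. If it holds for $\mathcal Z_i$, then $\mathcal Z_i+\mathcal S_i$ is the whole space. Hence $\mathcal S_i$ lies in none of the proper subspaces $\mathcal Z_i$ and $\mathcal Z_i+\mathcal S_l$, $l<i$. Any $\m y_i\in\mathcal S_i$ outside their union gives the property for $\mathcal Z_{i-1}$. Now take $\m G=\m Y^*\m Y$. The orthogonal complement of $\m y_1,\ldots,\m y_{i-1}$ is then $\mathcal Z_{i-1}$, and $\mathcal Z_{i-1}\cap\mathcal S_i=\spa\{\m y_i\}$. This is the rank condition.

(ii) \emph{Preimages stay in a compact set.} Choose $\eta>0$ so small that the convex open set $\Omega=\{\m G:\eta\m I<\m G<\eta^{-1}\m I\}$ contains $\mathcal G$ and meets the open set in (i). There is a constant $c$ such that, for all $\m x$ and $0\le\tau\le1$,
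$$\|\m x\|^2\le c\tr\Gamma_0(\m x),\qquad
\Gamma_0(\m x)\le\Gamma_\tau(\m x)\le\Gamma_0(\m x)+c\tau^2\|\m x\|^2\m I .$$
Choose $0<\tau_0\le1$ with $c^2d\tau_0^2\le\eta^2/2$. If $0\le\tau\le\tau_0$ and $\Gamma_\tau(\m x)\in\Omega$, then $\|\m x\|^2\le cd/\eta$ and $\m Y^*\m Y\ge(\eta/2)\m I$. As $\m Y$ is square, $\|\m y_i\|^2\ge\eta/2$ for all $i$. So all such $\m x$ lie in one compact subset of $\mathcal M$.

Let $\mathcal U$ be a relatively compact open neighborhood of this subset. Then $\Gamma_\tau(\partial\mathcal U)$ does not meet $\Omega$ for $0\le\tau\le\tau_0$. Hence the Brouwer degree $\deg(\Gamma_\tau,\mathcal U,\m G)$ is independent of $\tau\in[0,\tau_0]$ and $\m G\in\Omega$; see \cite[Chap.~1]{nirenberg}. By (i) and Sard's theorem, $\Gamma_0$ has a regular value in $\Omega$ with exactly one preimage. So the degree is $\pm1$, and every $\m G\in\Omega$ is a value of $\Gamma_\tau$ for $0\le\tau\le\tau_0$.
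\end{proof}

\begin{corollary}
If $s\ge\big(k(k+1)(k+2)/2\big)^2$, then $\nu_k(s)=(k+1)(k+2)/2$. For all $k,s\ge1$,
$$\frac12\le\frac{\nu_k(s)}{\min\{s(k+1),\ (k+1)(k+2)/2\}}\le1 .$$
\end{corollary}

\begin{proof}
The function $\nu_k$ is nondecreasing, so the first statement follows from Theorems \ref{manylower} and \ref{manyupper}. Direct sums and Theorem \ref{manyupper} give the upper bound in the second. If $s\le(k+2)/2$, Theorem \ref{fewlower} gives $\nu_k(s)\ge s(k+1)/2$. Otherwise we apply it with $\lfloor(k+2)/2\rfloor$ right-hand sides and get $\nu_k(s)\ge\lfloor(k+2)^2/4\rfloor\ge(k+1)(k+2)/4$.
\end{proof}

\section{Harmonic Ritz values for residual norms near a given curve}
The order found in section 4 is $N+1+k$. We now keep the stagnation-free harmonic Ritz value sets arbitrary and ask less of the residual norms. The term $k$ then decreases to $\lceil k/2\rceil$ or disappears. The saving of one half comes from the free phases of the vector $\m u$ in Proposition \ref{coordinates}. We exploit them by closing triangles in the complex plane, a device familiar from the study of phaseless rank \cite{gg}.

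\begin{theorem}\label{near}
Let $f_0>f_1>\cdots>f_k>0$ be a curve with coordinate vector $\m g$.

{\rm(a)} Let a compact family of stagnation-free harmonic Ritz value sets and $\eta>0$ be given. There is a nonsingular matrix of order $N+1$ that generates, for each $\Theta$ in the family, a history $(f',\Theta)$ with $\max_j|f_j'-f_j|<\eta$. For some finite family, no matrix of smaller order produces all the sets $\Theta$, whatever the residual norms.

{\rm(b)} Consider the stagnation-free histories $(\m g',\m C)$ with $2/3<g_j'/g_j<4/3$ for $j=1:d$. Every compact family of them is generated by one matrix of order $N+1+\lceil k/2\rceil$. Some finite family of them is generated by no matrix of smaller order.
\end{theorem}

\begin{proof}
(i) \emph{Lower bounds.} The matrix $\m C$ and the ratios $f_j/f_0$ depend only on $\m A$ and on the line spanned by $\m b$. In the absence of stagnation they depend smoothly on these. A matrix of order $n$ and $s$ lines range over a manifold of real dimension $2n^2+s(2n-2)$. Suppose $r$ real parameters are prescribed for each right-hand side, where $r>2n-2$. For $s>2n^2$ the dimension above is less than $sr$, so the attainable $s$-tuples have measure zero in $\mathbb R^{sr}$. For (a) take $r=2N$ and $n=N$. For (b) take $r=2N+k$ and $n=N+\lceil k/2\rceil$. In both cases the allowed parameters fill a nonempty open set, so some allowed $s$-tuple is not attainable.

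(ii) \emph{The matrix.} Let $\mathcal E$ be a nonzero subspace of $\C^d$. Let $\mathcal V$ be the space of pairs $(\m u,\m X)$ with $\m u\in\mathcal E$ and $\m X\in\C^{k\times k}$ upper triangular. Let $\m S$ be the $k\times k$ matrix with ones on the superdiagonal and zeros elsewhere. For $\delta>0$, equip $\mathcal V$ with the inner product whose squared norm is
$$\left\|\m u+\begin{bmatrix}\m X\m e_k\\0\end{bmatrix}\right\|^2+\delta\big(\|\m u\|^2+\tr(\m X^*\m X)\big).$$
Let $\m A_\delta$ represent the invertible operator
$$(\m u,\m X)\mapsto\big(\delta\m u,\ \m X(\m S+\delta\m I)^{-1}\big)$$
in an orthonormal basis of $\mathcal V$. Its order is $N+\dim\mathcal E$. The right-hand side $(\m u,\m R(\m S+\delta\m I)^k)$ has the Krylov vectors
$$\big(\delta^j\m u,\ \m R(\m S+\delta\m I)^{k-j}\big),\qquad j=0:k .$$
Their Gram matrix $\m G_\delta(\m u,\m R)$ is a polynomial in $\delta$ with coefficients continuous in $(\m u,\m R)$. Since $\m S^k=\m 0$ and $\m S^{k-j}\m e_k=\m e_j$ for $j=1:k$, its value at $\delta=0$ is
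\begin{equation}\label{limit}
\m G_0(\m u,\m R)=\m T(\m u,\m R)^*\m T(\m u,\m R).
\end{equation}

(iii) \emph{The right-hand sides for} (b). Define $\mathcal E$ by the equations
$$\frac{u_{2i-1}}{g_{2i-1}}+\frac{u_{2i}}{g_{2i}}=\frac{u_d}{g_d},\qquad i=1:\lfloor k/2\rfloor .$$
Then $\dim\mathcal E=1+\lceil k/2\rceil$. Any three numbers in $(2/3,4/3)$ are the side lengths of a nondegenerate triangle. So for each allowed $\m g'$ there is exactly one $\m u\in\mathcal E$ such that $|u_j|=g_j'$ for all $j$, $u_d>0$, $\operatorname{Im}u_{2i-1}>0$ for $i\le\lfloor k/2\rfloor$, and $u_k>0$ if $k$ is odd. It depends continuously on $\m g'$.

For $x=(\m g',\m C)$, take this $\m u$ and $\m R=\diag(u_1,\ldots,u_k)\m C^{-1}$. Let $\Psi_\delta(x)$ be the coordinates of the history of $\m G_\delta(\m u,\m R)$. On any compact set of allowed $x$, the map $\Psi_\delta$ is defined and continuous for small $\delta$. By (\ref{limit}) and Proposition \ref{coordinates}, it tends uniformly to the identity as $\delta\to0$.

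Choose $\rho>0$ so that the closed $\rho$-neighborhood of the given family consists of allowed points. Then choose $\delta>0$ so that $\|\Psi_\delta(y)-y\|\le\rho$ on this neighborhood. For $x$ in the family, the map $y\mapsto x+y-\Psi_\delta(y)$ sends the closed ball of radius $\rho$ about $x$ into itself. Brouwer's fixed point theorem gives a point $y$ with $\Psi_\delta(y)=x$. Thus $\m A_\delta$ generates the whole family.

(iv) \emph{The right-hand sides for} (a). Take $\mathcal E=\spa\{\m g\}$ and $\m u=\m g$, and apply the same fixed point argument to the coordinate $\m C$ alone. For all small $\delta$, every $\m C$ in the family is attained exactly. By (\ref{limit}), the corresponding residual norms tend to $f$ uniformly over the family as $\delta\to0$.
\end{proof}

\begin{remark}
Compactness cannot be omitted from Theorems \ref{manyupper} and \ref{near}. The reciprocal of a harmonic Ritz value lies in the field of values of $\m A^{-1}$, so no fixed nonsingular matrix has arbitrarily small harmonic Ritz values. Two exact orders remain open: $\nu_k(s)$ for $s$ between the ranges in (\ref{main}), and the order needed for arbitrarily many right-hand sides that must all follow exactly the same strictly decreasing curve. By Theorem \ref{near}, the latter lies between $N+1$ and $N+1+\lceil k/2\rceil$.
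\end{remark}

\end{document}
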